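# Nearest Neighbors for Gaussian Distributions on Banach Spaces: A Gap Theorem and a Second Regime of Consistency

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

**Abstract**

Let $\gamma$ be a centered Gaussian distribution on a separable Banach space and let $\varphi(r)=-\log\gamma(B(0,r))$. Suppose that a nearest neighbor rule, using a nondecreasing number $k=o(M)$ of the $M$ sample points, learns every Borel set. We show that either $\varphi(r)=O(\log^8(1/r))$, or $\varphi(r)\ge\exp(r^{-1/30})$ for all small $r$. The second alternative does occur. We construct Gaussian distributions and equivalent norms on $c_0$ for which Lebesgue's density theorem holds, with $\log\varphi(r)$ of order $r^{-1000}$ or growing faster than any prescribed rate. In the supremum norm, the rule fails for the same distributions. A separable Banach lattice admits the second regime under some equivalent norm if and only if it has no finite cotype.

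**keywords:** nearest neighbor; Gaussian measure; density theorem; small ball probability; cotype

## 1 Introduction

Let $(X_i)_{i=1}^M$ be an i.i.d. sample from a centered Gaussian distribution $\gamma$. Nearest neighbor methods assume that a measurable property of $X_1$ is usually shared by the sample points closest to it. In $\mathbb R^n$ this follows from Lebesgue's density theorem.

Liitiäinen [10] found that in $\mathbb R^n$ the moments of order $\alpha>n$ of the nearest neighbor distance come from points where the density is far from constant across the neighbor ball. At such points an exponential tilt pulls the neighbor toward the origin. In fixed dimension they form a vanishing fraction of the sample. For random curves and sequences the tilt can act at a typical point, and the density theorem itself can fail [15].

We ask how large a Gaussian distribution on a separable Banach space can be if nearest neighbor methods are to work for every Borel set. Size is measured by the small ball function
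$$\varphi(r)=-\log\gamma(B(0,r)),\qquad r\to0 .$$
The Hilbert space results suggest that $\varphi$ must grow very slowly. We show that there are two regimes instead. Consistency, with a nondecreasing number $o(M)$ of neighbors, forces
$$\varphi(r)=O(\log^8(1/r))\qquad\text{or}\qquad\varphi(r)\ge\exp(r^{-1/30}).$$
Everything in between is excluded in every norm, including Brownian motion in the uniform norm, for which $\varphi(r)\asymp r^{-2}$. Beyond the gap, suitable norms restore the density theorem for some distributions of arbitrarily large size.

## 2 Definitions

$\mathcal X$ is a real separable Banach space, $\gamma\neq\delta_0$ is a centered Gaussian measure on it, and $X\sim\gamma$. When convenient we replace $\mathcal X$ by the support of $\gamma$, a closed subspace. For the closed ball $B(x,r)$ put
$$\omega_x(r)=\gamma(B(x,r)),\qquad Q_{x,r}=\gamma(\,\cdot\mid B(x,r)),$$
$$\psi_r(x)=-\log\omega_x(r),\qquad\Psi(r)=E[\psi_r(X)].$$
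Since $\gamma$ is log-concave, $\psi_r(x)$ is a finite, convex and strictly decreasing function of $r$. In particular spheres are null sets.

The Cameron–Martin space is $H$, with norm $|\cdot|$. The measurable linear functional attached to $e\in H$ is $\langle e,\cdot\rangle$. Standard Gaussian facts are used as in [1]. We write $p$ for the standard Gaussian density in any finite dimension, $\Phi$ for the normal distribution function, and $\xi=(\xi_j)$ for a sequence of independent standard normal variables.

Given $X$, let $Y$ have law $Q_{X,r}$. The unconditional law $\nu_r$ of $Y$ has $\gamma$-density
$$h_r(y)=\int_{B(y,r)}\frac{\gamma(dx)}{\omega_x(r)}.\tag{1}$$

The distance from $X_1$ to its $k$-th nearest neighbor is $d_{1,k}$. We study two properties.

**(D)** For every Borel set $A$, $Q_{x,r}(A)\to1_A(x)$ as $r\to0$ for $\gamma$-almost every $x$.

**(N)** There is a nondecreasing sequence $k_M=o(M)$ such that, for every Borel set $A$, the majority vote of $1_A$ over the $k_M$ nearest neighbors of $X_1$ equals $1_A(X_1)$ with probability tending to one.

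In (N), the choice $k_M\equiv1$ is allowed and voting ties may be broken in any way. Positive constants $c,C$ may depend on the distribution and the norm, but not on $r$ or on running indices.

## 3 Main Results and Previous Work

The following is known.

**Theorem 1.** *(a)* [15] *Some Gaussian measures on Hilbert space violate* (D).

*(b)* [18] *On Hilbert space,* (D) *holds if the covariance eigenvalues satisfy $a_{j+1}\le j^{-s}a_j$ for some $s>5/2$.*

*(c)* [3, 14] *Under* (D), *the $k$-nearest neighbor classifier attains the Bayes risk asymptotically for every law of the labels, provided $k\to\infty$ and $k/M\to0$.*

Part (a) was strengthened in [16]. A recent preprint [19] characterizes the Hilbert case by a condition on the spectrum. According to [20], a sequel examines equivalent norms on Hilbert space; we have not seen that sequel.

The examples in (b) have $\varphi(r)=O(\log^2(1/r))$. Our main construction lies at the opposite extreme.

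**Theorem 2.** *Let $\tau_j>0$ be nonincreasing with limit $0$, and suppose that $\tau_j\log^{1/1000}(j+1)$ is nondecreasing. Let $\gamma$ be the law in $c_0$ of $(\sigma_j\xi_j)$, where $\sigma_j=\tau_j/\sqrt{\log(j+1)}$.*

*(a) There is a norm with $\frac12\|\cdot\|_\infty\le\|\cdot\|\le\|\cdot\|_\infty$ for which* (D), *and hence* (N), *holds.*

*(b) For $\|\cdot\|_\infty$,* (N) *fails.*

*(c) For both norms, $\varphi$ can be made to exceed any given nonincreasing function near $0$ by the choice of $(\tau_j)$. If $\tau_j=\log^{-1/1000}(j+1)$, then $\log\varphi(r)\asymp r^{-1000}$.*

Thus no condition on small ball probabilities that ignores constant factors in the radius can characterize (D) or (N). Every separable Banach space embeds isometrically in $C[0,1]$, so the examples in (a) can also be realized as continuous Gaussian processes with the ordinary uniform distance.

The exponential growth in (c) is optimal apart from the exponent.

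**Theorem 3.** *Suppose that* (N) *holds. Then either $\varphi(r)=O(\log^8(1/r))$, or $\varphi(r)\ge\exp(r^{-1/30})$ for all sufficiently small $r$.*

For example, take $\sigma_j=\log^{-1/2-\beta}(j+1)$ with $\beta>0$. By (14) below, $\log\varphi(r)\asymp r^{-1/\beta}$. Some equivalent norm on $c_0$ satisfies (D) if $\beta\le1/1000$, and none satisfies (N) if $\beta>30$.

The last theorem locates the second regime among Banach spaces.

**Theorem 4.** *(a) Suppose that $\mathcal X$ is isomorphic to a subspace of a Banach lattice of finite cotype, for instance $L^q$ with $1\le q<\infty$. Then* (N) *implies $\varphi(r)=O(\log^8(1/r))$.*

*(b) Every separable Banach space without finite cotype carries an equivalent norm and a centered Gaussian measure that satisfy* (D) *and the second alternative of Theorem 3.*

The numerical exponents have not been optimized. We do not claim that polylogarithmic growth suffices for (N), and we do not know whether Theorem 4(a) extends to all spaces of finite cotype.

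## 4 Outline of the Proof

In finite dimension,
$$\omega_x(r)=p(x)\int_{\|z\|\le r}e^{-\langle x,z\rangle-|z|^2/2}\,dz .\tag{2}$$
This identity is the starting point of [10], where the integral is approximated. We use instead that it is log-convex in $x$, which makes $h_r$ log-concave.

Property (N) prevents $h_r$ from being very small on nearly all of the space. Ehrhard's inequality then gives $\log h_r$ a Gaussian upper tail; this use of the inequality follows Paouris and Valettas [13]. On the other hand, $h_r$ is large near the origin. Comparing the two facts gives a functional inequality for $\varphi$, whose solutions have the gap of Theorem 3.

For Theorem 2 we build a norm whose balls restrict the coordinates one at a time as $r$ decreases. The $l$-th constraint gives a common budget to the first $l$ coordinates and to the rare large values in a distant block. At a prescribed radius the block exhausts the budget. From then on, conditioning on the ball forces the first $l$ coordinates very close to those of the center.

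At each radius the coordinates fall into three regions. Those in $S_1$ are asymptotically unconstrained. Those in $S_2$ are constrained, but so sparsely that a fixed Borel set cannot detect it, as in the detection of sparse mixtures [6]. On $S_3$, the ball average is dominated by operators known to converge almost everywhere.

## 5 Auxiliary Results

The first lemma is standard; see [8] and [10, Lemma 1] for the Beta law.

**Lemma 1.** *Given $X_1$ and $d_{1,k+1}$, a point chosen uniformly among the $k$ nearest neighbors has law $Q_{X_1,d_{1,k+1}}$. The variable $U=\omega_{X_1}(d_{1,k+1})$ has the law $\mathrm{Beta}(k+1,M-k-1)$. In particular $E[U]=(k+1)/M$ and $E[1/U]\le2/E[U]$.*

If $k=o(M)$, then $d_{1,k+1}\to0$ in probability. Hence (D) implies (N). For the same reason (N) fails if some $A$ with $\gamma(A)<1$ has $Q_{x,r}(A)\to1$ almost everywhere.

Comparisons like the next one appear in [4].

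**Lemma 2.** *We have $\operatorname{Var}\psi_r(X)\le2\Psi(r)$ and*
$$\varphi(r)\le\Psi(r)\le4\varphi(r/2)+1 .$$
*If $P(\psi_r(X)\le t)\ge1/2$, then $\sqrt{\Psi(r)}\le\sqrt t+2$.*

*Proof.* For $e\in H$, the Cameron–Martin formula and Jensen's inequality give
$$\psi_r(x+e)\le\psi_r(x)+\int\langle e,y\rangle\,Q_{x,r}(dy)+|e|^2/2 .$$
The relative entropy of $Q_{x,r}$ with respect to $\gamma$ is $\psi_r(x)$, so the integral is at most $|e|\sqrt{2\psi_r(x)}$. Thus $\sqrt{\psi_r}$ is $2^{-1/2}$-Lipschitz along $H$. The Poincaré inequality gives the variance bound. It also gives $\operatorname{Var}\sqrt{\psi_r}\le1/2$, which implies the last claim.

On $B(0,r/2)$ we have $\psi_r\le\varphi(r/2)$. Gaussian concentration therefore gives $E\sqrt{\psi_r}\le2\sqrt{\varphi(r/2)}$, and the upper bound on $\Psi$ follows. The lower bound is Anderson's inequality. □

Let $\Sigma_x$ be the covariance operator of $Q_{x,r}$ on $H$, and let $\Sigma=E[\Sigma_X]$. The finite-dimensional marginals of $Q_{x,r}$ have log-concave densities with respect to the standard Gaussian. Hence $0\preceq\Sigma_x\preceq I$ by the Brascamp–Lieb inequality.

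**Lemma 3.** *For every unit vector $e\in H$,*
$$E[\langle e,Y\rangle^2]\le1-\tfrac12\langle(\Sigma-\Sigma^2)e,e\rangle .$$
*Each moment of $\langle e,Y\rangle$ is bounded uniformly in $e$ and $r$.*

*Proof.* Put $g(x)=\int\langle e,y\rangle Q_{x,r}(dy)$. This function is odd. By the Cameron–Martin formula its gradient along $H$ is $(I-\Sigma_x)e$. The Hermite expansion gives
$$2E[g^2]\le E|\nabla g|^2+|E\nabla g|^2\le\langle(I-\Sigma)e,e\rangle+|(I-\Sigma)e|^2 .$$
Since $E[\langle e,Y\rangle^2]=E[g^2]+\langle\Sigma e,e\rangle$, the first claim follows. For the second, $g$ is 1-Lipschitz and $\langle e,Y\rangle-g(X)$ is conditionally subgaussian with constant 1. □

**Lemma 4.** *Fix $\delta>0$. If $L\ge L_0(\delta)$ and $\gamma(h_r>e^{-L})>\delta$, then*
$$\gamma(h_r>e^T)\le\exp\Big(-\frac{T^2}{32L}\Big)\qquad(T\ge L).\tag{3}$$

*Proof.* Assume first that the dimension is finite. By (2), $p(x)/\omega_x(r)$ is log-concave. By (1) and Prékopa's theorem, so is $h_r$.

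Ehrhard's inequality [7] states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets. Hence $\beta(t)=\Phi^{-1}(\gamma(h_r\ge e^t))$ is concave. For large $L$, the hypothesis and Markov's inequality give
$$\beta(-L)\ge-\sqrt L/2,\qquad\beta(L)\le\Phi^{-1}(e^{-L})\le-\sqrt L .$$
Concavity yields $\beta(T)\le-T/(4\sqrt L)$ for $T\ge L$, which implies (3).

In general, let $P_dx$ be the partial sums of $x$ in an orthonormal basis of $H$. They converge to $x$ almost surely. Since spheres are null,
$$\frac{1\{\|P_dx-P_dy\|\le r\}}{\gamma\{y':\|P_dx-P_dy'\|\le r\}}\longrightarrow\frac{1\{\|x-y\|\le r\}}{\omega_x(r)}$$
almost everywhere. By Scheffé's lemma the convergence holds in $L^1(\gamma\otimes\gamma)$. So the finite-dimensional versions of $h_r$ converge to $h_r$ in probability, and (3) passes to the limit. □

**Lemma 5.** *Assume* (N). *For all small $r$, the bound* (3) *holds with $L=50\sqrt{\Psi(r)}$, and*
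$$\int h_r\log h_r\,d\gamma\le C\sqrt{\Psi(r)}.\tag{4}$$

*Proof.* Let $\nu^{(M)}$ be the law of a point chosen uniformly among the $k_M$ nearest neighbors. If $X_1\notin A$ and the vote is correct, at most half of the neighbors lie in $A$. Hence
$$\limsup_M\nu^{(M)}(A)\le\gamma(A)+1/2 .$$
Consequently there are $\delta>0$ and $M_0$ such that
$$\gamma(A)\le\delta,\ M\ge M_0\quad\Longrightarrow\quad\nu^{(M)}(A)\le0.6 .\tag{5}$$
Otherwise, a union of counterexamples with total measure below $1/20$ would contradict the previous bound.

Write $\Psi=\Psi(r)$ and $q=e^{-\Psi-20\sqrt\Psi}$. The sequence $(k_M+1)/M$ tends to zero and drops by a factor of at most two in each step. For small $r$ we may therefore choose $M\ge M_0$ with $(k_M+1)/M\in[q/2,q]$. By Lemmas 1 and 2, with probability at least $0.9$,
$$q/200\le U\le50q,\qquad|\psi_r(X_1)-\Psi|\le15\sqrt\Psi .$$
On this event $d_{1,k+1}\le r$ and $\omega_{X_1}(r)/U\le e^{40\sqrt\Psi}$. Thus
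$$\nu^{(M)}(A)\le0.1+e^{40\sqrt\Psi}\nu_r(A)$$
for every $A$. Since $\nu_r(h_r\le e^{-L})\le e^{-L}$, we get $\nu^{(M)}(h_r>e^{-L})\ge0.8$. By (5), Lemma 4 applies.

Finally, (3) gives $\gamma(h_r>e^T)\le e^{-2T}$ for $T\ge64L$, which implies (4). □

**Lemma 6.** *Assume* (N). *For all small $r$ and all $0<\eta\le1/2$,*
$$\varphi(r/\sqrt2)+\varphi(\sqrt2\,r)-2\varphi((1-\eta)r)\le C\varphi(\eta r)^{3/4}.\tag{6}$$

*Proof.* Let $X'$ be an independent copy of $X$. The variables $(X\pm X')/\sqrt2$ are independent with law $\gamma$. Conditioning on $X-X'$ and using Anderson's inequality,
$$\int_{B(0,r)}\omega_x(r)\,\gamma(dx)=P(\|X\|\le r,\ \|X-X'\|\le r)\le\omega_0(r/\sqrt2)\,\omega_0(\sqrt2\,r).$$
For $\|y\|\le\eta r$, the Cauchy–Schwarz inequality now gives
$$h_r(y)\ge\int_{B(0,(1-\eta)r)}\frac{\gamma(dx)}{\omega_x(r)}\ge\frac{\omega_0((1-\eta)r)^2}{\omega_0(r/\sqrt2)\,\omega_0(\sqrt2\,r)}=e^T,$$
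where $T$ is the left side of (6). By (3), $T\le L+\sqrt{32L\varphi(\eta r)}$. Lemma 2 gives $L\le C\varphi(\eta r)^{1/2}$. □

## 6 Construction of the Norm

In Sections 6–10 we assume the hypotheses of Theorem 2 and standardize the coordinates. Thus $\gamma$ is the law of $\xi$, and
$$\mathcal X=\{z:\sigma_jz_j\to0\},\qquad\|z\|_\infty=\sup_j\sigma_j|z_j| .$$
Write $z_{[l]}=(z_1,\dots,z_l)$, with Euclidean norm $|z_{[l]}|$. Note that $\tau_j\ge c\log^{-1/1000}(j+1)$. Define
$$I_l=\{j:l^{300}<j\le(l+1)^{300}\},\qquad r_l=1.9(1+1/l)\tau_l,\qquad\lambda_j=1.9\sqrt{\log j},$$
$$G_l(z)=\sum_{j\in I_l}(\sigma_j|z_j|-1)_+,\qquad\mu_l(r)=E[G_l(\sqrt2\,\xi/r)],\qquad b_l=\frac{\mu_l(r_{l-1})+\mu_l(r_l)}2 .$$

**Lemma 7.** *For large $l$ we have $1+l^{-2}\le r_{l-1}/r_l\le1+1/l$, $b_l\ge l^{19}$, and*
$$\mu_l(r_{l-1})\le\Big(1-\frac1{3l^2}\Big)b_l,\qquad\mu_l(r_l)\ge\Big(1+\frac1{3l^2}\Big)b_l .\tag{7}$$
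*If $r\ge r_{l+1}$, each summand $W$ of $G_l(\sqrt2\,\xi/r)$ satisfies $E[W^2]\le E[W]$.*

*Proof.* The bounds on $r_{l-1}/r_l$ follow from the hypotheses on $\tau$. The function $r\mu_l(r)$ is nonincreasing, which gives (7).

For $j\in I_l$ we have $\tau_j\ge301^{-1/1000}\tau_l$, so $r_l/\sigma_j\le1.92\sqrt{\log j}$. Since $1.92^2/4<0.93$, the $j$-th term of $\mu_l(r_l)$ is at least $j^{-0.93}$. Therefore $\mu_l(r_l)\ge l^{299}(l+1)^{-279}\ge2l^{19}$.

Finally, $W=(\sqrt2|\xi_j|/\lambda-1)_+$ for some $\lambda\ge2$. Its density on $(0,\infty)$ is $e^{-\lambda^2w/2}$ times a decreasing function. Hence $E[W^2]/E[W]\le4/\lambda^2\le1$. □

Fix $l_0$ such that Lemma 7 and the bound $2\sqrt l/\sigma_l\le l$ hold for $l\ge l_0$. Let $K$ be the set of $z\in\mathcal X$ with $\|z\|_\infty\le2$ and
$$G_l(z)+l^{10}\big(|z_{[l]}|-l^{-2}\big)_+\le b_l\qquad(l\ge l_0).\tag{8}$$
When $\|z\|_\infty\le2$, the second term is at most $l^{11}$. So $K$ is a closed symmetric convex set containing $\{\|z\|_\infty\le1\}$. We take it as the unit ball of $\|\cdot\|$.

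Until the end of Section 9, $n$ is large and $r\in[r_n,r_{n-1}]$. With $n^*=(n+1)^{300}$, the three regions are
$$S_1=\{j>n^*\},\qquad S_2=\{n<j\le n^*\},\qquad S_3=\{j\le n\}.$$
Let $K_n$ be the set defined by $\sigma_j|z_j|\le2$ for $j\le n$ and by (8) for $l_0\le l\le n$. It does not involve the coordinates in $S_1$. Since $r/\sigma_j\ge\lambda_j$ for $j>n$, it has the following property.

**(F)** If $z\in rK_n$ and $j>n$, replacing $z_j$ by any number in $[-\lambda_j,\lambda_j]$ gives a point of $rK_n$.

Put $Q^n_{x,r}=\gamma(\,\cdot\mid x+rK_n)$ and $\pi_j(t)=P(|\xi_j-t|>\lambda_j)$. For almost every $x$ and all large $j$,
$$|x_j|\le1.5\sqrt{\log j},\qquad\text{and hence}\qquad\pi_j(x_j)\le2j^{-0.08}.\tag{9}$$

## 7 Region $S_1$

**Lemma 8.** *For almost every $x$, uniformly in $r\in[r_n,r_{n-1}]$, the total variation distance between $Q_{x,r}$ and $Q^n_{x,r}$ tends to zero. Under either measure, the probability that $|y_j-x_j|\le2\lambda_j$ for all $j>n$ tends to one.*

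*Proof.* Work under $Q^n_{x,r}$. By (F), given the other coordinates, $y_j$ is a standard normal variable conditioned on a set of probability at least $1-\pi_j(x_j)$. By (9), the probability that $|y_j-x_j|>2\lambda_j$ is at most $4j^{-2}$. Summing over $j>n$ proves the second claim for $Q^n_{x,r}$. On that event $\|y-x\|_\infty\le2r$.

It remains to check (8) for $l>n$. Here $r\ge r_{l-1}$, and the coordinates in $I_l$ are unconditioned. So the probability that the $l$-th constraint fails on the event above is at most
$$q_l(x)=\gamma\{y:G_l((y-x)/r_{l-1})>b_l-l^{11}\}.$$
Lemma 7 and Chebyshev's inequality give $E[q_l(X)]\le16l^4/b_l$. Thus $\sum_lq_l(x)<\infty$ almost everywhere, and $Q^n_{x,r}(B(x,r))\to1$ uniformly in $r$. □

Let $\mathcal R_n\subset[r_n,r_{n-1}]$ be a grid of mesh at most $n^{-307}$ with $O(n^{307})$ points.

**Lemma 9.** *For almost every $x$, each $Q_{x,r}$ is within $o(1)$ in total variation of $Q_{x,r'}$, uniformly in $r$, where $r'$ is the nearest point of $\mathcal R_n$.*

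*Proof.* The set $K_n$ contains $\{z:\sigma_j|z_j|\le1\text{ for }j\le n^*\}$. By (9), for large $n$,
$$P(\sigma_j|\xi_j-x_j|\le r_n)\ge e^{-n}\qquad(j\le n^*).$$
With Lemma 8 this gives $\psi_{r_n}(x)\le n^{302}$. By convexity, $r\mapsto\psi_r(x)$ is Lipschitz on $[r_n,\infty)$ with constant at most $\psi_{r_{n+1}}(x)/(r_n-r_{n+1})\le n^{306}$. Hence the nested balls of radii $r$ and $r'$ have measures whose ratio tends to one. □

## 8 Region $S_2$

Write $x=(x',x'')$ with $x'=x_{[n]}$. For a bounded function $f$, let $f_n$ be its conditional expectation given the first $n$ coordinates. For $v\in\mathbb R^n$ put
$$g(v)=P\big((v,\sqrt2\,\xi'')\in rK_n\big),\qquad\Pi_{x',r}(dv)=\frac{g(v)\,p(x'+v)\,dv}{\int g(w)\,p(x'+w)\,dw}.$$

**Lemma 10.** *Let $0\le f\le1$ be Borel. For almost every $x$,*
$$\max_{r\in\mathcal R_n}\Big|\int f\,dQ^n_{x,r}-\int f_n(x'+v)\,\Pi_{x',r}(dv)\Big|\to0 .$$
*The function $f$ may also depend measurably on $(n,r,x')$.*

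*Proof.* Fix $r$ and $x'$. Expectations are taken over $x''$. Put
$$Z=\gamma(x+rK_n),\qquad T=\int f\,dQ^n_{x,r}.$$

*1. The effect of one coordinate.* For $j>n$, let $A_j$ be the set of $y$ such that $y-x$, with its $j$-th coordinate replaced by zero, lies in $rK_n$. This condition involves neither $x_j$ nor $y_j$. By (F),
$$A_j\cap\{|y_j-x_j|\le\lambda_j\}\subset x+rK_n\subset A_j .$$
Let $Z^j=\gamma(A_j)$, and let $T^j$ be the average of $f$ over $A_j$. Then
$$0\le Z^j-Z\le\pi_j(x_j)Z^j,\qquad|T-T^j|\le\pi_j(x_j).\tag{10}$$
Separating equal and opposite signs gives
$$E[\pi_j(x_j)^2]=P(|\xi_1-\xi_3|>\lambda_j,\ |\xi_2-\xi_3|>\lambda_j)\le4e^{-\lambda_j^2/3}.$$
Hence $\theta:=\sum_{j>n}E[\pi_j(x_j)^2]\le Cn^{-1/5}$.

*2. The mean.* By (10), $E[(Z^j)^2]\le2E[Z^2]$. The Efron–Stein inequality gives
$$\operatorname{Var}Z\le\sum_jE[(Z-Z^j)^2]\le2\theta E[Z^2],$$
and so $E|Z-E[Z]|\le C\sqrt\theta\,E[Z]$.

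Each section of $rK_n$ at a fixed $v\in\mathbb R^n$ also satisfies (F). The same bound therefore holds for
$$Z_v(y'')=P\big((v,y''-\xi'')\in rK_n\big),$$
whose mean over $y''$ is $g(v)$. By Fubini's theorem,
$$E[TZ]=\iint f(x'+v,y'')\,Z_v(y'')\,\gamma(dy'')\,p(x'+v)\,dv,$$
while $E[Z]=\int g(v)p(x'+v)\,dv$. Replacing $Z$ and $Z_v$ by their means yields
$$E[T]=\int f_n(x'+v)\,\Pi_{x',r}(dv)+O(\sqrt\theta).$$

*3. Concentration.* Define $\tilde T$ by evaluating $T$ after replacing by zero each $x_j$, $j>n$, with $|x_j|>1.5\sqrt{\log j}$. Then $|E[\tilde T]-E[T]|\le Cn^{-1/8}$.

By (9) and (10), the martingale differences of $\tilde T$ are bounded by $b=4n^{-0.08}$. Their conditional variances sum to at most $\theta$, because $\pi_j$ is smallest at zero. Freedman's inequality [9] gives
$$P(|\tilde T-E[\tilde T]|>t)\le2\exp\Big(-\frac{t^2}{2(\theta+bt)}\Big).$$
For $t=n^{-0.01}$ this is at most $2\exp(-cn^{0.07})$, uniformly in $f$, $r$ and $x'$. Sum over $r\in\mathcal R_n$ and over $n$. The Borel–Cantelli lemma and (9) finish the proof. □

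## 9 Region $S_3$

Let $U_n$ be the Lebesgue average over a Euclidean ball of radius $s_n=(1+4/n)r_{n-1}/n^2$ in the first $n-1$ coordinates. Let $\mathcal M_n$ be the centered Hardy–Littlewood maximal operator in the $n$-th coordinate, taken with respect to the one-dimensional Gaussian measure. It is bounded on $L^2(\gamma)$ by an absolute constant.

Write $v=(u,t)\in\mathbb R^{n-1}\times\mathbb R$, $s=r/n^2$ and $\Pi=\Pi_{x',r}$.

**Lemma 11.** *Uniformly in $r$ and in $|x'|\le n$, we have $\Pi(|u|>2s)\to0$. For each fixed $\ell\ge1$ and all $0\le f\le1$,*
$$\int f_n(x'+v)\,\Pi(dv)\le C(\ell)\,\mathcal M_nU_nf_n(x')+Ce^{-\ell/3}+o(1).$$

*Proof.* *1. Factorization.* The blocks $I_l$ are disjoint, so up to a constant factor
$$g(u,t)=g_0(u,t)\,a(|u|)\,b\big(\sqrt{|u|^2+t^2}\big).$$
Here $a$ and $b$ come from constraints $n-1$ and $n$, and $g_0$ comes from the other conditions defining $K_n$. We normalize $a(0)=b(0)=1$. Both $a$ and $b$ are nonincreasing and equal to one on $[0,s]$.

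The function $g_0(0,t)$ is even and nonincreasing in $|t|$. Moreover $g_0(u,t)\le g_0(0,t)$. Equality holds for $|u|\le s$, since all terms of the earlier constraints that contain $u$ then vanish.

To bound $a$, put $S=G_{n-1}(\sqrt2\,\xi/r)$ and $\mu=E[S]$. By (7), $b_{n-1}\le(1-n^{-2}/4)\mu$. The summands $W$ of $S$ are nonnegative, so $P(S\le\mu-y)\le\exp(-y^2/(2\sum E[W^2]))$. With Lemma 7 and Markov's inequality we obtain
$$P(S\le b_{n-1})\le e^{-\mu/(32n^4)},\qquad P(S\le2\mu)\ge1/2 .$$
Since $S$ is a convex function of $\xi$, the function $y\mapsto\log P(S\le y)$ is concave. Its slope to the left of $b_{n-1}$ is therefore at least $cn^{-4}$. In view of (8),
$$a(ws)\le\exp\big(-cn^4(w-1-3/n)_+\big).\tag{11}$$

*2. The distribution of $|u|$.* Put
$$q(t)=g_0(0,t)\,p(x_n+t),\qquad m(\rho)=\int b\big(\sqrt{\rho^2+t^2}\big)\,q(t)\,dt .$$
The function $m$ is nonincreasing. We claim that for $\rho\le\rho_1:=(1-1/n)s$,
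$$m(\rho)\le2\Big(\frac{s^2-\rho^2}{s^2-\rho_1^2}\Big)^{1/2}m(\rho_1).\tag{12}$$
By the layer-cake formula it suffices to take $b=1_{[0,R]}$ with $R\ge s$. The two integrals then run over symmetric intervals with half-lengths $T=\sqrt{R^2-\rho^2}$ and $T_1=\sqrt{R^2-\rho_1^2}$. As $T-T_1\le s$, we have $q(t)\le e^{ns}q(tT_1/T)$ for $|t|\le T$. A change of variables gives (12), because $T/T_1$ is largest at $R=s$.

The ratio $p(x_{[n-1]}+u)/p(x_{[n-1]})$ is at most $e^{n|u|}$, and it equals $1+o(1)$ for $|u|\le2s$. Bound the normalizing integral of $\Pi$ from below by its part over $|u|\le\rho_1$. Polar coordinates, (11) and (12) then give
$$\Pi\big(|u|>(1+4/n)s\big)\le Cn\int_{1+4/n}^\infty w^{n-2}e^{w-cn^4(w-1-3/n)}\,dw\to0,$$
$$\Pi\big(|u|<(1-\ell/n)s\big)\le C\int_\ell^n\sqrt y\,(1-y/n)^{n-2}\,dy\le Ce^{-\ell/3}.$$

*3. The remaining shell.* Put $s_-=(1-\ell/n)s$ and
$$\chi(t)=g_0(0,t)\,b\big(\sqrt{s_-^2+t^2}\big).$$
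Then $g(u,t)\le\chi(t)$ for $|u|\ge s_-$, and $g(u,t)\ge\chi(t)$ for $|u|\le s_-$. By Lemma 7, $(s_n/s_-)^{n-1}\le C(\ell)$.

On the shell $s_-\le|u|\le s_n$, the measure $\Pi$ is therefore at most $C(\ell)$ times a product of two probability measures. The first is uniform on $|u|\le s_n$. The second has density proportional to $\chi(t)p(x_n+t)$. Since $\chi$ is even and nonincreasing in $|t|$, averaging against the second is dominated by $\mathcal M_n$. □

**Lemma 12.** *If $0\le f\le1$, then $\limsup_n\mathcal M_nU_nf_n\le f$ almost everywhere.*

*Proof.* Almost surely $|x_{[n]}|\le n$ for large $n$. We have
$$\mathcal M_nU_nf_n\le U_nf_{n-1}+\mathcal M_nU_n|f_n-f_{n-1}| .\tag{13}$$
On $\{|x_{[n-1]}|\le n\}$, shifts of length at most $s_n$ change $p$ by a bounded factor. The $L^2(\gamma)$ norm of the last term on this set is thus at most $C\|f_n-f_{n-1}\|_2$. These norms are square summable, so the term tends to zero almost everywhere.

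Let $T_n$ be convolution on $\mathbb R^{n-1}$ with $N(0,t_nI)$, where $t_n=s_n^2/(n+1)$. A one-dimensional marginal of the uniform law on a ball in $\mathbb R^{n-1}$ is also a marginal of the uniform law on the sphere of the same radius in $\mathbb R^{n+1}$. By [5], it is within $C/n$ in total variation of the normal law with the same variance. Hence the Fourier multipliers of $U_n$ and $T_n$ differ by at most $C/n$, and Plancherel's theorem gives
$$\big\|p^{-1/2}(U_n-T_n)(f_{n-1}p^{1/2})\big\|_{L^2(\gamma)}\le C/n .$$
The function inside the norm therefore tends to zero almost everywhere.

Let $V$ be distributed according to either convolution kernel. Uniformly for $|x|\le n$,
$$E\big|\sqrt{p(x+V)/p(x)}-1\big|\to0 .$$
It follows that $(U_n-T_n)f_{n-1}\to0$ almost everywhere.

Now put $O_tf(x)=E[f(\sqrt{1-t}\,x+\sqrt t\,\xi)]$. Comparing two normal laws with the same covariance gives $|T_nf_{n-1}-O_{t_n}f_{n-1}|\le n\sqrt{t_n}\to0$ for $|x_{[n]}|\le n$.

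By Stein's maximal theorem [17], a symmetric Markov semigroup applied to an $L^2$ function converges almost everywhere at time zero. For the Ornstein–Uhlenbeck semigroup this gives $O_{t_n}f\to f$. Finally, $O_{t_n}f_{n-1}=(O_{t_n}f)_{n-1}$. This converges to $f$ almost everywhere by dominated convergence for conditional expectations (Hunt's lemma). □

## 10 Proof of Theorem 2

*(a)* Apply Lemmas 8–12 to $f=1_A$. For almost every $x$ and every integer $\ell\ge1$,
$$\limsup_{r\to0}Q_{x,r}(A)\le C(\ell)1_A(x)+Ce^{-\ell/3}.$$
Letting $\ell\to\infty$ shows that the limit is zero almost everywhere outside $A$. The same argument for the complement proves (D).

*(b)* In the supremum norm, $Q_{x,r}$ is a product of normal laws conditioned on intervals. Put
$$m(t,\lambda)=E\big[\xi_1^2\,\big|\,|\xi_1-t|\le\lambda\big].$$
Lemma 3 in dimension one gives $E[m(\xi_2,\lambda)]<1$. By continuity there are $c,\delta\in(0,1)$ such that
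$$\bar m(t,\lambda)=\sup_{\lambda\le\lambda'\le(1+\delta)\lambda}m(t,\lambda')$$
satisfies $E[\bar m(\xi_2,\lambda)]\le1-3c$ for all $\lambda\in[1/2,1]$.

Let $\rho_i=(1+\delta)^{-i}$ and $J_i=\{j:\rho_i\le\sigma_j\le2\rho_i\}$. Since $\sigma_{2j}/\sigma_j\to1$ and $\sigma_j\ge c/\log(j+1)$, the sizes $|J_i|$ grow at least geometrically. Hence the sets
$$A_i=\Big\{y:\sum_{j\in J_i}y_j^2\le(1-c)|J_i|\Big\}$$
have summable measures. By Chebyshev's inequality and Borel–Cantelli, for almost every $x$ and large $i$,
$$\sum_{j\in J_i}\bar m(x_j,\rho_i/\sigma_j)\le(1-2c)|J_i|,\qquad\sum_{j\in J_i}(|x_j|+2)^4\le C|J_i| .$$
Chebyshev's inequality now gives $Q_{x,r}(A_i)\to1$ uniformly for $r\in[\rho_i,\rho_{i-1}]$. For large $i_0$, the set $\bigcup_{i\ge i_0}A_i$ has measure below one and density one almost everywhere. So (N) fails.

*(c)* Let $\varphi_\infty$ be the small ball function of $\|\cdot\|_\infty$. Splitting the product formula for $\omega_0$ at $j=n$ gives, for large $n$,
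$$\varphi_\infty(\tau_n)\ge nP\big(|\xi_1|>\sqrt{\log(n+1)}\big)\ge n^{1/3},\qquad\varphi_\infty(2\tau_n)\le C+n\log(C/\tau_n).\tag{14}$$
Only the monotonicity of $\tau$ is used here. Also $\varphi_\infty(2r)\le\varphi(r)\le\varphi_\infty(r)$. Both claims follow, since the hypotheses allow $\tau$ to remain constant over arbitrarily long stretches. □

## 11 Proof of Theorem 3

Put $F(u)=\varphi(e^{-u})$ and $a=\frac12\log2$. The function $F$ increases to infinity. For large $u$ and $0<\eta\le1/2$, Lemma 6 gives
$$F(u+a)+F(u-a)-2F(u+2\eta)\le CF(u+\log(1/\eta))^{3/4}.\tag{15}$$

*1. The ratio $F(u+1)/F(u)$ is unbounded as $u\to\infty$.* Call $v$ *steep* if $F(v)\ge4F(v-1/5)$. There are arbitrarily large steep points. At such a point, (15) with $u=v-a$ and $\eta=1/20$ gives $F(v)/2\le CF(v+3)^{3/4}$. Hence
$$F(v+3)\ge F(v)^{5/4}\ge4^{15}F(v).$$
So one of the points $v+j/5$, $1\le j\le15$, is again steep.

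From some point on, every interval of length 3 therefore contains a steep point, and $F(u+6)\ge F(u)^{5/4}$. Since $\frac16\log\frac54>\frac1{30}$, we obtain $\log F(u)\ge e^{u/30}$ for large $u$.

*2. $F(u+1)\le RF(u)$ for large $u$, where $R\ge3$.* Convexity of $\varphi$ gives, almost everywhere,
$$F'(u)\le4(F(u+a)-F(u))\le CF(u).\tag{16}$$
Write $\Delta(u)=F(u+a)+F(u-a)-2F(u)$. Then (15) becomes
$$\Delta(u)\le C\eta F(u)+CF(u+\log(1/\eta))^{3/4}.\tag{17}$$

We claim that a bound $\Delta\le CF^{1-2\kappa}$, with $0<\kappa<1/2$, makes $F^\kappa$ Lipschitz for large $u$. Let $F_i=F(u_0+ia)$ and $D_i=F_{i+1}-F_i$. Consecutive values $F_i$ are comparable, so
$$D_i^2-D_{i-1}^2\le CF_i^{1-2\kappa}(F_{i+1}-F_{i-1})\le C\big(F_{i+1}^{2-2\kappa}-F_{i-1}^{2-2\kappa}\big).$$
Summation gives $D_i\le CF_i^{1-\kappa}$, and (16) proves the claim.

Take $\epsilon=1/(8\log R)$ and $\eta=F(u)^{-\epsilon}$. Then $F(u+\log(1/\eta))\le RF(u)^{9/8}$, and (17) gives $\Delta\le CF^{1-\epsilon}$. So $F^{\epsilon/2}$ is Lipschitz, which implies $F(u+\log F(u))\le2F(u)$ for large $u$.

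Now take $\eta=1/F(u)$ in (17) to obtain $\Delta\le CF^{3/4}$. The claim with $\kappa=1/8$ gives $F(u)=O(u^8)$. □

## 12 Proof of Theorem 4

*(a)* By Theorem 3 it suffices to bound $\varphi(r)$ by a power of $1/r$.

A lattice of finite cotype is $q$-concave for all large $q$ [11, Section 1.f]. This means that
$$\Big(\sum\|x_i\|^q\Big)^{1/q}\le C\Big\|\Big(\sum|x_i|^q\Big)^{1/q}\Big\| .$$
Fix such a $q\ge5$. Let $(e_j)$ be a finite orthonormal system in $H$. Suppose that random variables $\zeta_j$ satisfy $\|\sum a_j\zeta_j\|_{L^q}\le\eta(\sum a_j^2)^{1/2}$ for all scalars $a_j$. Then, with absolute values taken in the lattice,
$$E\Big\|\sum\zeta_je_j\Big\|\le C\Big\|\Big(E\Big|\sum\zeta_je_j\Big|^q\Big)^{1/q}\Big\|\le C\eta\,\Big\|E\Big|\sum\xi_je_j\Big|\Big\|\le C\eta\,E\|X\| .\tag{18}$$

*1. Few directions are affected by the ball.* Write $\Psi=\Psi(r)$ and $\epsilon=\Psi^{-1/8}$. Relative entropy with respect to $\gamma$ is at least the sum of the relative entropies of orthonormal coordinates. A coordinate of variance $v$ contributes at least $(v-1-\log v)/2$.

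Apply this to $\nu_r$. By (4) and Lemma 3, $\|\Sigma-\Sigma^2\|_{HS}^2\le C\sqrt\Psi$. In particular $\Sigma$ has an orthonormal eigenbasis $(e_j)$, with eigenvalues $c_j$. At most $C\Psi^{3/4}$ of these lie in $[\epsilon,1-\epsilon]$.

Apply it next to $Q_{x,r}$ and average over $x$. Jensen's inequality gives $\Psi\ge\frac12\sum(c_j-1-\log c_j)$. Together, the two bounds show that $J=\{j:c_j<1-\epsilon\}$ has cardinality
$$d\le17\Psi/\log\Psi .$$

*2. The other directions are almost Gaussian.* Choose a large $N\ge\max J$. Given $X=x$, consider the coordinates $Y_j=\langle e_j,Y\rangle$ with $j\notin J$ and $j\le N$. By Caffarelli's theorem [2], they can be written as $T_x(\xi)$, where $0\preceq\nabla T_x\preceq I$ and $\xi$ is standard Gaussian and independent of $X$.

Let $e$ be a unit vector in these directions. Integration by parts and the Poincaré inequality give
$$E[\langle e,Y\rangle\langle e,\xi\rangle]=E\langle\nabla T_Xe,e\rangle\ge E|\nabla T_Xe|^2\ge\langle\Sigma e,e\rangle\ge1-\epsilon .$$
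By Lemma 3, $\langle e,Y\rangle-\langle e,\xi\rangle$ has second moment at most $2\epsilon$ and bounded moment of order $2q-2$. Its $L^q$ norm is therefore at most $C\eta$, where $\eta=\Psi^{-1/(16q)}$. Thus (18) applies to $\zeta_j=Y_j-\xi_j$.

Extend $\xi$ independently beyond $N$, and put
$$W=\sum_{j\notin J}\xi_je_j,\qquad V=\sum_{j\in J}Y_je_j .$$
The expansion of $Y$ converges almost surely, since $\nu_r\ll\gamma$. For $N$ large enough, with probability at least $3/4$,
$$|V|^2\le20d,\qquad\|V+W-X\|\le r+C\eta .\tag{19}$$

*3. A slightly larger ball has much larger measure.* Let $\gamma_J$ be the standard Gaussian measure on the span of $(e_j)_{j\in J}$. Fix $R$ with $\omega_0(R)\ge1/2$. For $v$ in this span with $|v|^2\le20d$, the Cameron–Martin formula and scaling give
$$\gamma_J(B(v,\eta))\ge\tfrac12e^{-10d}(\eta/R)^d .$$
Now $W$ is independent of $X$, and $\gamma$ is the convolution of $\gamma_J$ with the law of $W$. By (19), for $x$ in a set of measure at least $1/2$,
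$$\omega_x(r+C\eta)\ge\tfrac14e^{-10d}(\eta/R)^d\ge e^{-\Psi/4}.$$
The last step uses $17/(16q)<1/4$. By Lemma 2, for all small $r$,
$$\Psi\big(r+C\Psi(r)^{-1/(16q)}\big)\le\Psi(r)/2 .$$
Define $\rho_i$ by $\Psi(\rho_i)=2^i$. Then $\rho_{i-1}-\rho_i\le C2^{-i/(16q)}$ and $\rho_i\to0$. Summing gives $\rho_i\le C2^{-i/(16q)}$, so $\varphi(r)\le\Psi(r)\le Cr^{-16q}$.

*(b)* Let $\mathcal Z$ be the given space. Use the construction of Section 6 with $\tau_j=\log^{-1/1000}(j+1)$, and let $J_m=\{j:2^{-m}<\tau_j/\tau_1\le2^{1-m}\}$.

By the Maurey–Pisier theorem [12], every closed subspace of finite codimension in $\mathcal Z$ contains 2-isomorphic copies of $\ell_\infty^d$ for all $d$. Mazur's construction therefore yields a subspace $\mathcal Z_0$ with a Schauder decomposition into copies of $\ell_\infty^{|J_m|}$. In suitable coordinates on $\mathcal Z_0$,
$$c\|z\|_\infty\le\|z\|_{\mathcal Z}\le\sum_m\max_{j\in J_m}\sigma_j|z_j| .\tag{20}$$
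By (9), $\gamma$ is a Gaussian measure on $\mathcal Z_0$. The norm $\max(\|z\|,\|z\|_{\mathcal Z}/10)$ is equivalent to the given one on $\mathcal Z_0$, and it extends to an equivalent norm on $\mathcal Z$.

Let $r\in[r_n,r_{n-1}]$, and let $Q_{x,r}$ refer to the norm $\|\cdot\|$. For almost every $x$, with $Q_{x,r}$-probability tending to one, $z=y-x$ satisfies
$$|z_j|\le2\lambda_j\ \ (j>n),\qquad\sigma_n|z_n|\le2r,\qquad|z_{[n-1]}|\le3r/n^2 .$$
The first bound is Lemma 8, and the second holds throughout the ball. The third follows from Lemmas 8–11, with $f$ in Lemma 10 the indicator of $|y_{[n-1]}-x_{[n-1]}|>2s$.

The three groups of coordinates contribute at most $6r$, $2r$ and $r$ to the right side of (20). So the additional condition $\|z\|_{\mathcal Z}\le10r$ changes $Q_{x,r}$ by $o(1)$ in total variation, and (D) is preserved. The balls have only become smaller, so $\log\varphi(r)\ge cr^{-1000}$ by Theorem 2(c). □
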